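# The Robust Network Loading Problem with Undisclosed Hose Bandwidths: Formulation, Routing, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Network Loading Problem under hose demand uncertainty when the routing must be fixed before the terminals and their bandwidths are known. Only the facilities are installed afterwards, and the cost is compared with the optimum for known bandwidths. Suppose first that every positive bandwidth is at least the capacity of the largest facility. We show that on a planar network, one deterministic single-path routing is within a constant factor of the optimum for all such bandwidths at once. On $K_r$-minor-free networks, a random single-path routing is within a factor $O(\log r)$ in expectation. A parity argument on the hypercube shows that this order is best possible for single-path routings. For splittable routings we prove a lower bound of $\Omega(\log r/\log\log r)$. With one facility type and bandwidths as small as $1/M$ times its capacity, the worst-case loss on planar networks is $\Theta(1+\log M)$. For continuous capacities, we also give a linear program that finds a routing whose loss is at most twice the smallest possible.

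**Keywords:** *Network Loading Problem, hose model, oblivious routing, robust optimization, planar networks, hypercube.*

## 1 Introduction

In the Network Loading Problem with hose demands ($NLP_{hose}$), each terminal $i$ of an undirected network declares a bandwidth $b_i$. The designer chooses a routing and installs discrete facilities at least cost, so that every traffic matrix respecting these bandwidths can be carried. Altın, Yaman, and Pınar [2] projected out the flow variables of this problem. In their formulation the routing requirements become cut constraints on dual variables $\lambda$, and the vector $b$ does not occur in those constraints. This suggests the question studied here: *can the routing be chosen once, before $b$ is known, and still be nearly optimal for every $b$?* Such a routing lets terminals join, leave, and change their bandwidths without any route being altered.

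The hose model is due to [7] and [10], and the work on it that we know designs the routing for a given $b$. With continuous capacities, a shortest path tree rooted at a suitable hub is within a factor two of the optimum ([10], [13]) and is optimal among single-path routings ([11]). The hub depends on $b$, however, and no random spanning tree is good for all $b$. The instances with two terminals measure the expected stretch of the tree, which is $\Omega(\log n)$ on an $n$-node grid ([1]).

The closest earlier work is the oblivious network design framework of Gupta, Hajiaghayi, and Räcke [12]. It yields a loss of $O(\log^2 n)$ for monotone subadditive edge loads and $O(\log n)$ for norms, and so covers our problem with one facility type or with continuous capacities. Random tree metrics ([3], [9]) give $O(\log n)$ in expectation. Oblivious buy-at-bulk routing on planar graphs ([16]) also has a logarithmic loss, which is unavoidable there because that problem contains the online Steiner tree problem ([14]). We are not aware of a study of the question for the hose model itself.

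Our first contribution is to remove the dependence on $n$ for networks that exclude a minor. When every terminal can fill the largest facility, the loss is constant on planar networks and $O(\log r)$ in expectation on $K_r$-minor-free networks. This holds for any number of facility types and any cost structure. For one facility type, we also determine how the loss on planar networks grows as the bandwidths shrink. The routes follow the familiar hierarchy of cluster representatives of Awerbuch and Peleg [4]. The new ingredient is the analysis, which constructs a different dual solution $\lambda$ for every possible hub from the same routes.

Our second contribution is a matching lower bound for single-path routings, deterministic or random. It uses only bandwidths equal to one facility, so it does not come from the Steiner tree problem. For splittable routings, our upper and lower bounds differ by a factor of $\log\log r$, and we do not close this gap.

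Section 2 formulates the problem and gives the linear program for continuous capacities. Section 3 describes and analyzes the routing. Section 4 contains the lower bounds, and Section 5 concludes.

## 2 Problem Definition

Let $G=(V,E)$ be a connected graph with $n$ nodes. A facility of type $l\in L$ has capacity $C^l$ and costs $p^l_e>0$ on edge $e$. We choose the unit of capacity so that $\max_l C^l=1$. A bandwidth vector $b\in\mathbb R^V_+$ has the terminal set $W=\{i:b_i>0\}$, and we assume $|W|\ge2$. Every unordered pair of nodes is a commodity, and the demand polyhedron is
$$D(b)=\Big\{d\ge0:\ \sum_{j\ne i}d_{ij}\le b_i\quad\forall i\in V\Big\}.$$

A *routing* $f$ splits each commodity $\{i,j\}$ among simple $i$–$j$ paths, and $f^{ij}_e$ is the fraction that uses edge $e$. It is a *single-path* routing if each commodity uses one path. We say *splittable* to stress that this restriction is not imposed. By linear programming duality, the capacity that $f$ needs on $e$ is
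$$u_e(f,b)=\max_{d\in D(b)}\sum_{\{i,j\}}f^{ij}_ed_{ij}=\min\Big\{\sum_{i\in V}b_i\lambda^e_i:\ \lambda^e\ge0,\ \lambda_i^e+\lambda_j^e\ge f_e^{ij}\ \ \forall\{i,j\}\Big\}.\tag{1}$$
Hence the cost of loading the network for $f$ and $b$ is
$$\mathrm{cost}(f,b)=\min\ \sum_{e\in E}\sum_{l\in L}p^l_ey^l_e\tag{2}$$
$$\text{s.t.}\quad\sum_{i\in V}b_i\lambda^e_i\le\sum_{l\in L}C^ly^l_e\qquad\forall e\in E\tag{3}$$
$$\lambda^e_i+\lambda^e_j\ge f^{ij}_e\qquad\forall e\in E,\ \forall\{i,j\}\tag{4}$$
with $\lambda\ge0$ and $y\ge0$ integer. The optimal value of $NLP_{hose}$ is $OPT(b)=\min_f\mathrm{cost}(f,b)$, where $f$ may be splittable. Projecting $f$ out of (4) gives the cut constraints of [2].

For $M\ge1$, let $\mathcal B_M$ be the set of bandwidth vectors whose positive entries are all at least $1/M$. The *ratio* of a possibly random routing $f$ on $\mathcal B_M$ is
$$\sup_{b\in\mathcal B_M}\frac{\mathbb E\,\mathrm{cost}(f,b)}{OPT(b)}.$$
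Here $b$ is chosen without knowledge of the random choices in $f$.

Next, give edge $e$ the length $c_e=\min_l p^l_e/C^l$. We write $c(F)$ for the length of an edge set, $\mathrm{dist}$ for the shortest path distance, and $B(x,R)$ for the set of nodes at distance at most $R$ from $x$. Put
$$U(f,b)=\sum_{e\in E}c_eu_e(f,b),\qquad LP(b)=\min_fU(f,b).$$
Then $LP(b)$ is the value of the linear relaxation of $NLP_{hose}$. The *continuous ratio* of $f$ is the supremum of $\mathbb E\,U(f,b)/LP(b)$ over all bandwidth vectors. Rounding up with the most economical facility type on each edge gives
$$U(f,b)\le\mathrm{cost}(f,b)\le U(f,b)+c\big(\{e:u_e(f,b)>0\}\big).\tag{5}$$

We compare these quantities with the hub costs $H_v(b)=\sum_ib_i\,\mathrm{dist}(i,v)$. The following lemma is known ([10], [13]).

**Lemma 1.** *We have $LP(b)\le H_v(b)$ for every $v\in V$, and $H_v(b)\le2LP(b)$ for some $v\in W$.*

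*Proof.* Fix a shortest path from each node $i$ to $v$, and route $\{i,j\}$ inside the union of the two corresponding paths. Taking $\lambda_i$ to be the incidence vector of the path of $i$ proves the first claim.

For the second, let $b(V)=\sum_ib_i$. The demands $d_{ij}=b_ib_j/b(V)$ belong to $D(b)$. Therefore every routing satisfies
$$U(f,b)\ge\sum_{\{i,j\}}d_{ij}\,\mathrm{dist}(i,j)=\frac12\sum_{v\in W}\frac{b_v}{b(V)}H_v(b).\qquad\square$$

The lemma suggests using one routing together with $n$ copies of the dual variables, one for each hub. Consider the linear program
$$\alpha^*=\min\ \alpha\tag{6}$$
$$\text{s.t.}\quad\lambda^{v,e}_i+\lambda^{v,e}_j\ge f^{ij}_e\qquad\forall v\in V,\ e\in E,\ \{i,j\}\tag{7}$$
$$\sum_{e\in E}c_e\lambda^{v,e}_i\le\alpha\,\mathrm{dist}(i,v)\qquad\forall v,i\in V\tag{8}$$
where $\lambda\ge0$ and $f$ is a routing. It has polynomial size when each commodity is written as a unit flow, since discarding cycles only decreases $f$.

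**Theorem 1.** *If $(f,\lambda,\alpha)$ satisfies (7) and (8), then $f$ has continuous ratio at most $2\alpha$. Conversely, every deterministic or random routing has continuous ratio at least $\alpha^*$.*

*Proof.* By (1), (7), and (8), we have $U(f,b)\le\alpha H_v(b)$ for every $v$. The first claim follows from Lemma 1.

For the converse, let $f$ have continuous ratio $\alpha$. Since $U$ is convex in $f$, we may replace a random routing by its mean. Let $X$ be the set of $x\in\mathbb R^V$ for which some $\lambda\ge0$ satisfies (4) and $\sum_ec_e\lambda^e_i\le x_i$ for all $i$. This is a polyhedron that is closed upwards. By (1), $\min_{x\in X}b\cdot x=U(f,b)$ for every $b\ge0$.

Suppose that the point $(\alpha\,\mathrm{dist}(i,v))_{i\in V}$ is not in $X$ for some $v$. A separating hyperplane then gives $b\ge0$ with $\alpha H_v(b)<U(f,b)$. This $b$ has at least two terminals because $U(f,b)>0$. But $U(f,b)\le\alpha LP(b)\le\alpha H_v(b)$, a contradiction. Hence (7) and (8) can be satisfied for every $v$. $\square$

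## 3 Routing Algorithm

The routing is built from maps that send each node to a nearby representative. Let $\sigma,\kappa\ge1$. We say that $G$ has *$(\sigma,\kappa)$-gateways* if, for every $R>0$, there is a random map $z:V\to V$ such that for all $x\in V$,
$$\mathrm{dist}(x,z(x))\le\sigma R\ \text{ always},\qquad\mathbb E\,|z(B(x,R))|^2\le\kappa.$$
The gateways are *deterministic* if these maps are not random, in which case they are essentially the sparse partitions of [15].

We obtain gateways from two results of Conroy and Filtser [6, Theorems 2 and 5]. They hold for every edge-weighted $K_r$-minor-free graph and every $\Delta>0$, with diameters measured in $G$.

- **(A)** There is a random partition of $V$ into clusters of diameter at most $\Delta$ such that each ball of radius $\gamma\Delta$, $\gamma\le\delta$, lies in one cluster with probability at least $e^{-\beta\gamma}$. Here $\beta=O(\log r)$ and $\delta>0$ is an absolute constant.
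- **(B)** There is a family of clusters of diameter at most $\Delta$ such that each ball of radius $\Delta/9$ lies in some cluster and each node lies in $O(r^4)$ clusters.

**Lemma 2.** *Every $K_r$-minor-free network has $(O(\log r),6)$-gateways and deterministic $(9,O(r^8))$-gateways.*

*Proof.* Fix an order of $V$, and call the first node of a cluster its representative.

For the deterministic claim, apply (B) with $\Delta=9R$. Let $z(w)$ be the representative of a cluster that contains $B(w,R)$. If $w\in B(x,R)$, then this cluster contains $x$. Hence $|z(B(x,R))|=O(r^4)$.

For the random claim, put $\gamma=\min\{\delta,(\ln2)/\beta\}$ and $\Delta=2R/\gamma$, and draw independent partitions from (A). For each node $w$, take the first partition in which $B(w,R)$ lies in one cluster, and let $z(w)$ be the representative of that cluster. This gives $\sigma=2/\gamma=O(\log r)$.

Now fix $x$, and let $N$ be the index of the first partition in which $B(x,2R)$ lies in one cluster. Each partition has this property with probability at least $1/2$, so $\mathbb EN^2\le6$. For $w\in B(x,R)$, the cluster that defines $z(w)$ belongs to one of the first $N$ partitions and contains $x$. Hence $|z(B(x,R))|\le N$. $\square$

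Suppose now that $G$ has $(\sigma,\kappa)$-gateways. Scaling all costs changes no ratio, so assume that distinct nodes are more than $\sigma$ apart. For $k\ge0$, let $z_k$ be a gateway map for $R=2^k$. Then $z_0$ is the identity. Fix a shortest path $SP(w,w')$ for each pair of nodes.

For a commodity $\{i,j\}$, let $h=h(i,j)$ be the least integer with $\mathrm{dist}(i,j)\le2^{h-1}$. Thus $h\ge2$ and $2^h<4\,\mathrm{dist}(i,j)$. Join consecutive nodes of the sequence
$$i=z_0(i),\ z_1(i),\ \dots,\ z_h(i),\ z_h(j),\ \dots,\ z_1(j),\ z_0(j)=j$$
by the fixed shortest paths, and let $P_{ij}$ be a simple $i$–$j$ path inside this walk. These paths form a single-path routing, which we call the *gateway routing*. It does not depend on $b$ or $M$.

For the analysis we need two families of edge sets. For $k\ge1$, let
$$A_k(i)=SP(z_{k-1}(i),z_k(i))\ \cup\bigcup_{j\in B(i,2^{k-1})}SP(z_k(i),z_k(j)),$$
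so that
$$P_{ij}\subseteq\bigcup_{k\le h(i,j)}\big(A_k(i)\cup A_k(j)\big).\tag{9}$$
Let $E_k(x)$ be the union of the paths $SP(w,w')$ over all $w,w'$ in
$$Z_k(x)=z_k(B(x,2^k))\cup z_{k-1}(B(x,2^{k-1})).$$
The triangle inequality gives
$$A_k(i)\subseteq E_k(x)\qquad\text{whenever }\mathrm{dist}(i,x)\le2^{k-1}.\tag{10}$$
Every node of $Z_k(x)$ is within $2\sigma2^k$ of $x$, and $\mathbb E|Z_k(x)|^2\le4\kappa$. So $E_k(x)$ consists of at most $|Z_k(x)|^2/2$ paths, each of length at most $4\sigma2^k$. With $\Gamma=8\sigma\kappa$, we obtain
$$\mathbb E\,c(E_k(x))\le\Gamma\,2^k.\tag{11}$$

### 3.1 Large Bandwidths

We first construct the dual solutions. The idea is that a node near the hub is charged only for its own low levels. Its higher levels are shared with all other nodes near the hub, so the distant end of a route can be charged for them.

**Theorem 2.** *For any set of facility types, the gateway routing has continuous ratio at most $64\Gamma$ and ratio at most $128\Gamma$ on $\mathcal B_1$.*

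*Proof.* Fix $v\in V$, write $s_i=\mathrm{dist}(i,v)$, and define
$$\Lambda^v_i=\bigcup_{k\ge1:\ 2^k\le8s_i}\big(E_k(i)\cup E_k(v)\big).$$
By (11), $\mathbb E\,c(\Lambda^v_i)\le32\Gamma s_i$.

We claim that $P_{ij}\subseteq\Lambda_i^v\cup\Lambda_j^v$. Assume $s_i\le s_j$, and let $k\le h(i,j)$. Then $2^k<4\,\mathrm{dist}(i,j)\le8s_j$, so $E_k(j)\cup E_k(v)\subseteq\Lambda^v_j$. In particular $A_k(j)\subseteq\Lambda^v_j$ by (10). For $A_k(i)$ there are two cases.

- If $2^k\le8s_i$, then $A_k(i)\subseteq E_k(i)\subseteq\Lambda^v_i$.
- Otherwise $s_i<2^{k-1}$, and (10) gives $A_k(i)\subseteq E_k(v)\subseteq\Lambda^v_j$.

The claim follows from (9).

The incidence vectors of the sets $\Lambda^v_i$ therefore satisfy (4). By (1), $\mathbb E\,U(f,b)\le32\Gamma H_v(b)$ for all $b$ and $v$, and Lemma 1 gives $\mathbb E\,U(f,b)\le64\Gamma\,LP(b)$.

Finally, let $b\in\mathcal B_1$. If $u_e(f,b)>0$, then $e$ lies on the route between two terminals, so $u_e(f,b)\ge1$. By (5), $\mathrm{cost}(f,b)\le2U(f,b)$. Since $LP(b)\le OPT(b)$, the second bound follows. $\square$

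**Corollary 1.** *Every $K_r$-minor-free network, with any facility types, has*

1. *a random single-path routing of ratio $O(\log r)$ on $\mathcal B_1$;*
2. *a deterministic single-path routing of ratio $O(r^8)$ on $\mathcal B_1$, which is a constant for planar networks;*
3. *a deterministic splittable routing of continuous ratio $O(\log r)$.*

*Proof.* Combine Lemma 2 and Theorem 2. For the last item, take the mean of the random routing. $\square$

### 3.2 Small Bandwidths

When bandwidths are smaller than a facility, the last term of (5) needs a separate estimate.

**Theorem 3.** *With one facility type, the gateway routing has ratio at most $(92+4\log_2M)\Gamma$ on $\mathcal B_M$, simultaneously for all $M\ge1$.*

*Proof.* Let $b\in\mathcal B_M$. The edges loaded in an optimal solution connect $W$, and $c_e=p_e$. Hence there is a tree $T$ containing $W$ with $c(T)\le OPT(b)$. By Lemma 1, choose $v\in W$ with $H_v(b)\le2\,OPT(b)$, and put $s_i=\mathrm{dist}(i,v)$.

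By (9), every edge with $u_e(f,b)>0$ lies in some $A_k(i)$ with $i\in W$ and $2^k\le4c(T)$. We divide these pairs $(i,k)$ into three classes.

*Pairs with $s_i\le2^{k-1}$.* Here $A_k(i)\subseteq E_k(v)$. By (11), the union of these sets has expected length at most $8\Gamma c(T)$.

*Pairs with $s_i\ge M2^k$.* For a fixed $i$, these sets have total expected length at most $2\Gamma s_i/M\le2\Gamma b_is_i$. Summing over $i$ gives at most $4\Gamma\,OPT(b)$.

*Pairs with $2^{k-1}<s_i<M2^k$.* For each $k$, choose a maximal set $N_k$ of such terminals with pairwise distances greater than $2^{k-1}$. By (10) and (11), the sets $A_k(i)$ of this class have a union of expected length at most $\Gamma\sum_k2^k|N_k|$.

To bound this sum, regard each edge as a line segment of length $c_e$. For $x\in N_k$, take the initial piece of length $2^{k-2}$ of the path in $T$ from $x$ to $v$. For a fixed $k$ these pieces are disjoint, and their points lie at distances strictly between $2^{k-2}$ and $2M2^k$ from $v$. A given point lies in this range for at most $\log_2(16M)$ values of $k$. Therefore
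$$\sum_k2^{k-2}|N_k|\le\log_2(16M)\,c(T).$$

The three classes together contribute at most $(8+4+4\log_2(16M))\Gamma\,OPT(b)$. Adding the bound $64\Gamma\,OPT(b)$ on $\mathbb E\,U(f,b)$ from Theorem 2 and applying (5) completes the proof. $\square$

## 4 Lower Bounds

All instances in this section have one facility type, of capacity 1. In Sections 4.1 and 4.2, every edge has cost 1 and every bandwidth is 0 or 1.

### 4.1 Single-Path Routings

The instance is the $m$-dimensional hypercube, and the terminals are the neighbors of an undisclosed node $v$. Two nodes at distance two have two common neighbors, and their route must serve both choices of $v$. We show that it is expensive for at least one of them.

For a single-path routing, an integral solution of (4) assigns to each terminal a set of edges, and each route lies in the union of the sets of its two ends. The difficulty is that these sets need not be connected, so a route may alternate between them many times. The following lemma imposes enough structure while at most doubling each set. It was suggested by the prize-collecting clustering of [5], but the greedy proof below is self-contained.

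**Lemma 3.** *Let $\Lambda$ be a nonempty edge set in a graph $(V,E)$. There are an edge set $F\supseteq\Lambda$ with $|F|\le2|\Lambda|-1$ and a function $\rho:V\to\mathbb N$ such that:*

1. *the two ends of every edge of $\Lambda$ have the same value of $\rho$;*
2. *nodes with the same value of $\rho$ are connected in $(V,F)$;*
3. *if $P$ is a simple path with at least one edge and the minimum of $\rho$ over $P$ is attained at only one node, then fewer than half of the edges of $P$ belong to $\Lambda$.*

*Proof.* Put $\Lambda_1=\Lambda$. While $\Lambda_t\ne\emptyset$, give weight $+1$ to the edges of $\Lambda_t$ and weight $-1$ to all other edges. Among the connected edge sets of maximum weight, choose an inclusionwise maximal one $S_t$, and put $\Lambda_{t+1}=\Lambda_t\setminus S_t$.

The weight of $S_t$ is at least 1, so $|S_t|\le2|S_t\cap\Lambda_t|-1$. The process therefore stops, say after $t^*$ steps, and $F=\bigcup_tS_t$ contains $\Lambda$ and has at most $2|\Lambda|-1$ edges. Let $\rho(x)$ be the least $t$ for which $x$ is a node of $S_t$. Give the remaining nodes distinct values greater than $t^*$. Property 2 is immediate.

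Both ends of an edge of $S_t$ have $\rho\le t$. Consequently, for $t\le t^*$, an edge of $\Lambda$ whose ends both have $\rho\ge t$ belongs to $\Lambda_t$.

For property 1, let $e\in\Lambda$, and let $t$ be the smaller value of $\rho$ at its ends. Then $t\le t^*$, and $e$ is an edge of $\Lambda_t$ that touches $S_t$. It must belong to $S_t$, since otherwise adding it would increase the weight. Hence both ends have the value $t$.

For property 3, let $t$ be the minimum of $\rho$ on $P$. If $t>t^*$, then $P$ has no edge of $\Lambda$. Otherwise $P\cap\Lambda=P\cap\Lambda_t$. The path $P$ touches $S_t$, but it has no edge of $S_t$, because both ends of such an edge would attain the minimum. Thus $S_t\cup P$ is connected and strictly contains $S_t$. By the choice of $S_t$, the weight of $P$ is negative. $\square$

Now let $V=\{0,1\}^m$. Write $x\oplus a$ for the node obtained from $x$ by changing coordinate $a$, and say that the edge $\{x,x\oplus a\}$ has *direction* $a$. For coordinates $a<a'$ and an edge set $J$, let $\omega_{aa'}(J)\in\mathbb Z_2$ be the parity of the number of edges of $J$ that have direction $a'$ and satisfy $x_a=1$. This function is additive under symmetric difference. It equals 1 on every square with directions $a$ and $a'$.

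**Lemma 4.** *Let $\Lambda,\Lambda'$ be nonempty edge sets of the hypercube, and let $(F,\rho)$ and $(F',\rho')$ be given by Lemma 3. Suppose that $F$ has no edge of direction $a'$ and $F'$ has no edge of direction $a$. Then $\omega_{aa'}(J)=0$ for every cycle $J\subseteq\Lambda\cup\Lambda'$.*

*Proof.* By property 2, there are functions $\varphi,\psi:\mathbb N\to\mathbb Z_2$ with $x_{a'}=\varphi(\rho(x))$ and $x_a=\psi(\rho'(x))$ for all nodes $x$. Let $x^1,\dots,x^k$ be the nodes of $J$ in cyclic order, and give $x^t$ the label $(\xi_t,\eta_t)=(\rho(x^t),\rho'(x^t))$. With indices taken cyclically,
$$\omega_{aa'}(J)=\sum_{t=1}^k\psi(\eta_t)\big(\varphi(\xi_{t+1})-\varphi(\xi_t)\big).\tag{12}$$
Order the labels componentwise. Their cyclic sequence has two properties.

- **(i)** Consecutive labels agree in at least one component.
- **(ii)** Every interval of consecutive positions contains a least label.

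Statement (i) is property 1. To prove (ii), consider the simple path formed by an interval. Choose a minimizer of $\rho$ and a minimizer of $\rho'$ on this path that are as close to each other along it as possible. If they are distinct, then on the subpath between them each of $\rho$ and $\rho'$ has a unique minimizer. By property 3, fewer than half of the edges of the subpath lie in $\Lambda$, and fewer than half lie in $\Lambda'$. This contradicts $J\subseteq\Lambda\cup\Lambda'$. So the two minimizers coincide, which is (ii).

We now show by induction on $k\ge2$ that the sum in (12) vanishes for every cyclic sequence satisfying (i) and (ii). For $k=2$, either $\xi_1=\xi_2$ and both terms vanish, or $\eta_1=\eta_2$ and they cancel.

For $k\ge3$, choose a position whose label $\ell$ maximizes $\xi+\eta$. By (ii), each of the two neighboring labels is comparable with $\ell$, and so is at most $\ell$. Applying (ii) to the three positions shows that the neighbors are also comparable with each other. Name them so that $\ell'\le\ell''\le\ell$. By (i), $\ell'$ and $\ell$ agree in some component, and therefore all three labels agree in that component.

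Delete the chosen position. If the common component is $\xi$, the two terms removed from (12) and the term added are all zero. If it is $\eta$, the two removed terms add up to the new one. The sum is thus unchanged, and (i) still holds. So does (ii): a new interval is either an old interval, or an old interval with $\ell$ removed and both its neighbors retained, and those neighbors are at most $\ell$. The induction hypothesis applies. $\square$

**Theorem 4.** *On the $m$-dimensional hypercube, $m\ge2$, every deterministic or random single-path routing has ratio at least $(m-1)/16$ on $\mathcal B_1$. The same bound holds for the continuous ratio.*

*Proof.* Let $b^v$ be the incidence vector of the $m$ neighbors of $v$. The star at $v$ shows that $LP(b^v)\le OPT(b^v)\le m$. It therefore suffices to prove, for every deterministic single-path routing $f$, that
$$2^{-m}\sum_{v\in V}U(f,b^v)\ge\frac{m(m-1)}{16}.\tag{13}$$
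Indeed, for a random routing we can then take expectations in (13) and choose the worst $v$.

For $a<a'$, let $J^v_{aa'}$ be the symmetric difference of the route between $v\oplus a$ and $v\oplus a'$ with the two edges joining these nodes to $v$. All degrees in $J^v_{aa'}$ are even. Call $\{a,a'\}$ *odd at $v$* if $\omega_{aa'}(J^v_{aa'})=1$.

The node $v'=v\oplus a\oplus a'$ gives the same pair of terminals, and hence the same route. The sets $J^v_{aa'}$ and $J^{v'}_{aa'}$ differ by a square with directions $a$ and $a'$. So $\{a,a'\}$ is odd at exactly one of $v$ and $v'$. The average number of odd pairs per node is therefore $m(m-1)/4$.

It remains to show that at most $4U(f,b^v)$ pairs are odd at a given node $v$. Identify the terminal $v\oplus a$ with $a$. For each edge $e$, choose a maximal family of disjoint pairs of terminals whose routes use $e$. Unit demands on these pairs belong to $D(b^v)$, so the family has at most $u_e(f,b^v)$ pairs. Put $e$ into $\Lambda_a$ for every terminal $a$ that occurs in the family. Also put the edge $\{v,v\oplus a\}$ into $\Lambda_a$. Then
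$$\sum_a|\Lambda_a|\le2U(f,b^v)+m,$$
and the maximality of the families gives $J^v_{aa'}\subseteq\Lambda_a\cup\Lambda_{a'}$.

Apply Lemma 3 to each $\Lambda_a$ to obtain $F_a$. If $\{a,a'\}$ is odd at $v$, then in a decomposition of $J^v_{aa'}$ into edge-disjoint cycles, some cycle has $\omega_{aa'}=1$. By Lemma 4, either $F_a$ has an edge of direction $a'$, or $F_{a'}$ has an edge of direction $a$.

Since $F_a$ contains an edge of direction $a$, it uses at most $|F_a|-1\le2|\Lambda_a|-2$ other directions. The number of odd pairs at $v$ is therefore at most
$$\sum_a(2|\Lambda_a|-2)\le4U(f,b^v).$$
This proves (13). $\square$

### 4.2 Splittable Routings

The preceding proof uses the single-path assumption when it forms the sets $\Lambda_a$. For splittable routings we use dense graphs of large girth, built greedily in the manner of [8].

**Proposition 1.** *For every $g\ge3$, there is a network with $2(4g^2)^{g-1}$ nodes on which every deterministic or random splittable routing has ratio at least $(g-1)/2$ on $\mathcal B_1$. The same bound holds for the continuous ratio.*

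*Proof.* Let $q=4g^2$, and start with $n=2q^{g-1}$ isolated nodes. As long as possible, join two nodes that have degree less than $q$ and are at distance at least $g-1$. When this stops, the nodes of degree less than $q$ are pairwise within distance $g-2$, so there are at most $q^{g-1}=n/2$ of them. Hence there are at least $nq/4=g^2n$ edges. Continue joining nodes at distance at least $g-1$, now without the degree restriction. The final graph has girth at least $g$ and diameter at most $g-2$.

Suppose that a routing $f$ has one of the two ratios below $(g-1)/2$. For an edge $e=\{i,j\}$, let $b$ be the incidence vector of $\{i,j\}$, so that $LP(b)=OPT(b)=1$. Every other $i$–$j$ path has at least $g-1$ edges. Thus $U(f,b)\ge(g-1)(1-f^{ij}_e)$, which forces $\mathbb Ef^{ij}_e\ge1/2$.

Now let $b$ be the all-ones vector. Then $u_e(f,b)\ge f_e^{ij}$ for every edge $e=\{i,j\}$, so $\mathbb E\,U(f,b)\ge g^2n/2$. Routing through any hub $v$ gives $LP(b)\le OPT(b)\le H_v(b)\le gn$. Both ratios are then at least $g/2$, a contradiction. $\square$

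### 4.3 Small Bandwidths

Lastly, we show that the dependence on $M$ in Theorem 3 is necessary. The argument adapts the diamond construction of Imase and Waxman [14].

**Proposition 2.** *Let $M\ge2$ and $t=\lfloor\log_2M\rfloor$. There is a planar network on which every deterministic or random splittable routing has ratio at least $(t-1)/4$ on $\mathcal B_M$.*

*Proof.* Let $G_0$ be one edge of cost 1, and call one of its ends $s$. Obtain $G_k$ from $G_{k-1}$ by replacing each edge with two parallel paths, each having two edges of cost $2^{-k}$. The middle nodes of these paths have *level* $k$. The network is $G_t$. Each edge of $G_k$, $k<t$, corresponds to a subgraph of $G_t$ consisting of two parallel *halves*. This subgraph meets the rest of $G_t$ only at the two ends of the edge, and crossing either half costs $2^{-k}$.

Choose a random path $\Pi_k$ in each $G_k$ as follows. Let $\Pi_0=G_0$. For each edge of $\Pi_{k-1}$, keep one of its two replacements, uniformly and independently, and reject the other. The rejected halves, over all levels, are pairwise edge-disjoint in $G_t$.

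Give bandwidth $1/M$ to the $2^t+1$ nodes of $\Pi_t$. The total traffic is at most $(2^t+1)/(2M)\le1$. One facility on each edge of $\Pi_t$ is therefore enough, and $OPT(b)\le1$.

Fix a routing, and for each $x\ne s$ choose a path $Q_x$ that carries a positive fraction of the commodity $\{x,s\}$. If $x$ is a terminal, every edge of $Q_x$ needs a facility. For $1\le k<t$, the path $\Pi_k$ has $2^{k-1}$ nodes of level $k$, and no two of them share an edge of $\Pi_k$. For such a node $x$, the path $Q_x$ must cross a half of one of the two edges of $\Pi_k$ at $x$. Given $\Pi_k$, this half is rejected with probability $1/2$. The expected cost of the facilities inside rejected halves is therefore at least
$$\sum_{k=1}^{t-1}2^{k-1}\cdot\frac12\cdot2^{-k}=\frac{t-1}4.$$
Averaging over a random routing and then choosing the worst $b$ proves the claim. $\square$

A graph with fewer than $r$ nodes has no $K_r$ minor. Combining the results of Sections 3 and 4, we obtain the following.

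**Corollary 2.** *In the worst case over the stated networks, the best attainable ratios are as follows.*

1. *On $\mathcal B_1$, over $K_r$-minor-free networks with any facility types, the ratio is $\Theta(\log r)$ for random single-path routings. For random splittable routings it lies between $\Omega(\log r/\log\log r)$ and $O(\log r)$. The same statements hold for networks with at most $n$ nodes, with $n$ in place of $r$.*
2. *On $\mathcal B_M$, over planar networks with one facility type, the ratio is $\Theta(1+\log M)$. The upper bound is attained by a deterministic single-path routing, and the lower bound holds for random splittable routings.*

## 5 Conclusion

We asked whether the routing in $NLP_{hose}$ can be fixed before the hose bandwidths are disclosed. On planar networks it can, at a constant factor in cost, provided that each terminal can fill the largest facility. Under the same assumption, the loss of random single-path routing grows as the logarithm of the size of the excluded clique minor, and the hypercube shows that this is tight. For one facility type on planar networks, smaller terminals cause a loss that is logarithmic in the ratio of facility capacity to bandwidth.

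We have not optimized the constants, and we report no computational experiments. For continuous capacities, the linear program (6)–(8) determines the loss on a given network up to a factor of two. Two questions remain open: whether splitting can improve the worst-case loss from $\log r$ to $\log r/\log\log r$, and whether a deterministic single-path routing can attain $O(\log r)$.
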